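\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\def\O{\Omega}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\J{\mathcal{J}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{conj}[teo]{Conjecture}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title{Higher Dirichlet eigenvalues and torsional rigidity in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best constant in the Kohler-Jobin inequality for the $k$-th Dirichlet eigenvalue in $\R^d$, normalized to be $1$ for $k=1$. Fix $m\ge1$ and let $d\to\infty$. If $k/d^{m-1}\to\infty$ and $k$ is at most the dimension of the space of harmonic polynomials of degree $\le m$, then the constant tends to $e^{2m}$. For these indices the ball minimizes the $k$-th eigenvalue up to a factor $1+o(1/d)$, both for given torsional rigidity and for given measure.
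\end{abstract}

\section{Introduction}\label{sintro}

Many spectral optimization problems ask for the smallest value of an eigenvalue among sets of a given size. In this paper $\O$ is a nonempty open subset of $\R^d$ of finite measure, and
$$\lambda_1(\O)\le\lambda_2(\O)\le\cdots$$
are the eigenvalues of its Dirichlet Laplacian. The size of $\O$ is either its measure $|\O|$ or its {\it torsional rigidity}
$$T(\O)=\int_\O w_\O\,dx,\qquad\hbox{where }-\Delta w_\O=1,\quad w_\O\in H^1_0(\O).$$
Both notions enter the problem
\begin{equation}\label{pb}
\inf\big\{l\lambda_k(\O)+T(\O)\ :\ |\O|\le1\big\},\qquad l>0,
\end{equation}
which van den Berg, Buttazzo and Velichkov solved for $k=1$ and $k=2$ \cite[Theorems 4.2 and 4.3]{bbv}. The solutions are one ball and two equal balls respectively. They point out that their argument extends to a higher index whenever one set minimizes $\lambda_k$ under each of the two constraints. For $k\ge3$ little is known about either problem.

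\medskip{\it The measure constraint.} Minimizers exist among quasi-open sets \cite{bucur}, \cite{mp}, and the ball is a local minimizer for $k=d+1$ \cite{dz}. For $k\le d+1$ a bounded open minimizer has at most seven components \cite{bi}.

\medskip{\it The torsion constraint.} The closest earlier work is \cite{bi}. It bounds the number of components of a minimizer, and gives a lower bound for $\lambda_k$ which is restated in \cite[Theorem 5.4]{bbv}. The question of a Kohler-Jobin inequality for higher eigenvalues is raised again in \cite[Remark 2.5]{dv}.

\medskip We solve both problems asymptotically, as $d\to\infty$, for a wide range of indices of polynomial growth. For example, if $a>0$ is not an integer and $k=\lfloor d^a\rfloor$, then
\begin{equation}\label{stair}
\lim_{d\to\infty}\ \inf_\O\ \frac{\lambda_k(\O)^{(d+2)/2}\,T(\O)}{\lambda_1(B)^{(d+2)/2}\,T(B)}=e^{2\lceil a\rceil},
\end{equation}
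where $B$ is a ball, and $\O=B$ gives the same limit. The limit is a step function of $a$: the gaps in the spectrum of the ball persist when one minimizes over all open sets. In our range of indices the ball is thus a common minimizer in an asymptotic sense. We also show that it is not an exact solution of \eqref{pb}.

The results are stated in Section \ref{sineq}. Their main ingredient, a lower bound for $\lambda_k/\lambda_1$, is proved in Sections \ref{sheat}--\ref{sproof}.

\section{Statement of the problem}\label{sposit}

We set $p=(d+2)/2$ and consider the scale invariant quantities
$$J_k(\O)=\frac{\lambda_k(\O)^p\,T(\O)}{\lambda_1(B)^p\,T(B)},\qquad
M_k(\O)=\frac{\lambda_k(\O)^{d/2}\,|\O|}{\lambda_1(B)^{d/2}\,|B|}.$$
Our aim is to evaluate
$$\J_k(d)=\inf\big\{J_k(\O)\ :\ \O\hbox{ open in }\R^d,\ 0<|\O|<\infty\big\}.$$
We write $B_1$ for the unit ball and $\omega_d=|B_1|$. We denote by $N_m=N_m(d)$ the dimension of the space of harmonic polynomials of degree at most $m$. Thus $N_0=1$, $N_1=d+1$, and $N_m\sim d^m/m!$ as $d\to\infty$.

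\begin{oss}\label{facts}
We shall use these classical results.
\begin{itemize}
\item[i)] For $u\in H^1_0(\O)$ one has $(\int u)^2\le T(\O)\int|\nabla u|^2$. If $\omega\subset\O$, then $w_\omega\le w_\O$.
\item[ii)] (P\'olya) $\lambda_1(\O)T(\O)\le|\O|$.
\item[iii)] (Faber-Krahn, Saint-Venant) If $|B|=|\O|$, then $\lambda_1(\O)\ge\lambda_1(B)$ and $T(\O)\le T(B)$. In particular $M_k(\O)\ge J_k(\O)^{d/(d+2)}$.
\item[iv)] (Kohler-Jobin \cite{kj}, see also \cite{brasco}) $J_1(\O)\ge1$.
\item[v)] Let $\nu=d/2-1$, and let $j_{\nu,n}$ be the $n$-th positive zero of the Bessel function of order $\nu$. The eigenvalues of $B_1$ associated with spherical harmonics of degree $i$ are $j_{\nu+i,n}^2$, $n\ge1$. They increase with $i$, and $j_{\nu,n}=\nu+(a_n+o(1))\nu^{1/3}$ as $\nu\to\infty$, with $0<a_1<a_2<\cdots$.
\end{itemize}
\end{oss}

It is known that $\J_1(d)=1$ and $\J_2(d)=2$, see \cite[Lemma 6]{bi}. The heat kernel estimate of \cite{bi}, \cite{bbv} amounts to $\J_k(d)\ge(2/e+o(1))^d\,k$. For $k$ polynomial in $d$ this is eventually weaker than $\J_k(d)\ge2$. With the measure constraint one can also use Luttinger's comparison of heat traces \cite{lutt}. The resulting lower bound for $\lambda_k$ is a convex function of $\log k$, so it cannot produce the steps in \eqref{stair}.

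The ball gives the following upper bound.

\begin{prop}\label{ball}
If $d\ge3$, $m\ge0$ and $k\le N_m$, then
$$J_k(B)\le\Big(1+\frac{2m}{d-2}\Big)^{d+2}.$$
\end{prop}

\begin{proof}
By Remark \ref{facts} v) we have $\lambda_k(B_1)\le j^2_{\nu+m,1}$. The formula
$$j_{\nu,1}^2=\inf_{f\in C_c^\infty(0,1)}\ \int_0^1\big(f'^2+\nu^2r^{-2}f^2\big)r\,dr\bigg/\int_0^1f^2r\,dr,\qquad\nu>0,$$
shows that $j_{\nu+m,1}\le(1+m/\nu)j_{\nu,1}$, and the claim follows.
\end{proof}

\section{A sharp inequality between torsion and higher eigenvalues}\label{sineq}

From now on $m\ge1$ is a fixed integer and the index $k=k(d)$ depends on the dimension.

\begin{teo}\label{main}
If $k/d^{m-1}\to\infty$ as $d\to\infty$, then
$$\liminf_{d\to\infty}\J_k(d)\ge e^{2m}.$$
If in addition $k\le N_m(d)$, then $\J_k(d)$, $J_k(B)$, $\inf_\O M_k(\O)$ and $M_k(B)$ all converge to $e^{2m}$.
\end{teo}

We deduce this from a bound on the ratio of the eigenvalues. Its right-hand side does not depend on the constant $K$ in the hypothesis.

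\begin{teo}\label{gap}
Let $K\ge1$, and let $d\to\infty$ along a sequence with $k/d^{m-1}\to\infty$. If the open sets $\O_d\subset\R^d$ have finite measure and $J_k(\O_d)\le K$, then
$$\liminf_{d\to\infty}\ \frac d4\Big(1-\frac{\lambda_1(\O_d)}{\lambda_k(\O_d)}\Big)\ge m.$$
\end{teo}

The proof is given in Section \ref{sproof}.

\begin{proof}[Proof of Theorem \ref{main}]
For the lower bound it suffices to consider sequences with $J_k(\O_d)\le e^{2m}$. The Kohler-Jobin inequality and Theorem \ref{gap} give
$$J_k(\O_d)=J_1(\O_d)\Big(\frac{\lambda_k(\O_d)}{\lambda_1(\O_d)}\Big)^p\ge\Big(1-\frac{4m-o(1)}d\Big)^{-p}=e^{2m}-o(1).$$
The other assertions follow from Proposition \ref{ball} and from $M_k\ge J_k^{d/(d+2)}$, which is an equality for balls.
\end{proof}

We now return to \eqref{pb}. Since $\lambda_k(B)/\lambda_1(B)=1+(4m+o(1))/d$ in our range, the significant scale for relative errors is $1/d$.

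\begin{cor}\label{common}
Assume that $k/d^{m-1}\to\infty$ and $k\le N_m(d)$.
\begin{itemize}
\item[i)] There are numbers $\eps_d\to0$ such that, for every $\O\subset\R^d$, the ball $B$ with $T(B)=T(\O)$ satisfies
$$|B|\le|\O|,\qquad\lambda_k(B)\le(1+\eps_d/d)\,\lambda_k(\O).$$
Hence balls solve \eqref{pb} up to a factor $1+\eps_d/d$, uniformly in $l>0$.
\item[ii)] For $d$ large, any open set that minimizes $J_k$ or $M_k$ is connected.
\end{itemize}
\end{cor}

\begin{proof}
The Saint-Venant inequality gives $|B|\le|\O|$. Moreover $(\lambda_k(B)/\lambda_k(\O))^p\le J_k(B)/\J_k(d)\to1$. This proves i).

Let $\O$ minimize $J_k$, let $\O_i$ be its components, and let $k_i$ be the number of eigenvalues of $\O_i$ not exceeding $\lambda_k(\O)$. Every $k_i$ is positive, since otherwise removing $\O_i$ would decrease $J_k$. We have $\sum_ik_i\ge k$ and
$$\sum_iJ_{k_i}(\O_i)\le J_k(\O)=e^{2m}+o(1).$$
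Each term is at least $1$, so for $d$ large some $k_i$ is at least $k/(e^{2m}+1)$. By Theorem \ref{main} the corresponding term is at least $e^{2m}-o(1)$, and there can be no second term. The proof for $M_k$ is the same.
\end{proof}

Two examples show the limits of these statements.

\begin{oss}
The condition $k/d^{m-1}\to\infty$ cannot be replaced by $k>N_{m-1}$. Indeed, if $\O$ consists of seven equal disjoint balls and $k\le7N_{m-1}$, then Proposition \ref{ball} gives $J_k(\O)\le7e^{2m-2}+o(1)$, and $7<e^2$.
\end{oss}

\begin{oss}
One cannot take $\eps_d=0$ in Corollary \ref{common}. Let $d$ be large and $N_{m-1}<k\le N_m$. Then $j_{\nu+m,1}\le(1+m/\nu)j_{\nu,1}<j_{\nu,2}$, so that $\lambda_k(B_1)=j^2_{\nu+m,1}$. Let $A_\eps=\{\eps<|x|<1\}$. By separation of variables, $\lambda_k(A_\eps)$ is at most the lowest eigenvalue of $A_\eps$ of degree $m$. The eigenfunctions of degree $m$ of the ball vanish at the origin, so a radial cut-off gives $\lambda_k(A_\eps)\le\lambda_k(B_1)+O(\eps^d)$ as $\eps\to0$. On the other hand,
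$$w_{B_1}-w_{A_\eps}=\frac{1-\eps^2}{2d}\cdot\frac{|x|^{2-d}-1}{\eps^{2-d}-1}\quad\hbox{in }A_\eps,$$
so that $T(A_\eps)\le T(B_1)-c_d\eps^{d-2}$ with $c_d>0$. Thus no ball minimizes $J_k$, and no ball solves \eqref{pb} for any $l>0$.
\end{oss}

Theorem \ref{main} leaves open the transition from one step to the next. We expect it to begin like the transition from $k=1$ to $k=2$.

\begin{conj}
If $k/N_m(d)$ converges to a number in $(1,2)$, then $\J_k(d)\to2e^{2m}$, the value given by two equal balls.
\end{conj}

\section{Vector fields and the heat equation}\label{sheat}

The integer $m$ in Theorem \ref{gap} comes from an inequality for the standard Gaussian measure $\gamma$ on $\R^d$. Roughly speaking, a unit vector field whose values are spread over many more than $d^{m-1}$ dimensions has energy at least $m$. We need this for every weight with bounded deficit in the logarithmic Sobolev inequality.

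Let $\mu$ be a finite measure on an interval $I$. Let $F:\R^d\times I\to\R^k$ be bounded, with $\iint|F|^2\,d\gamma\,d\mu=1$ and $\nabla F\in L^2(\gamma\otimes\mu)$. In this section gradients act on the variable in $\R^d$. Throughout the paper, $|\cdot|$ applied to a matrix is the Hilbert-Schmidt norm. We set
$$n=\frac F{|F|},\qquad b=\nabla\log|F|^2,\qquad G=\int_IFF^T\,d\mu,\qquad g=\tr G,$$
the first two being defined where $F\ne0$. Let $(X,Y)$ be a random point with law $|F|^2\,\gamma\otimes\mu$, and evaluate $n$ and $b$ at $(X,Y)$. Let $s_1\ge\dots\ge s_k$ be the eigenvalues of $G(X)/g(X)$, and define
\begin{equation}\label{adh}
\alpha=\E|\nabla n|^2,\qquad\delta=\frac12\E|b|^2-\int g\log g\,d\gamma,\qquad H=\E\sum_{i=1}^ks_i\log i.
\end{equation}

We recall F\"ollmer's process \cite{foll}, \cite{lehec}. For $0\le t\le1$ let $X_t$ be the sum of $tX$ and of an independent standard Brownian bridge. Let $P_t=e^{t\Delta/2}$ and $b_t=\nabla\log P_{1-t}g$. Then $X_t$ is a Markov process, $X_t-\int_0^tb_s(X_s)\,ds$ is a Brownian motion, and
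$$\int g\log g\,d\gamma=\frac12\int_0^1\E|b_t(X_t)|^2\,dt.$$
For $0<t<1$, the law of $(X,Y)$ given $X_t=z$ is proportional to
\begin{equation}\label{post}
|F(x,y)|^2\,e^{-|x-z|^2/(2(1-t))}\,dx\,d\mu(y).
\end{equation}
We denote averages with respect to this law by $\av{\cdot}$. Since $b_t(z)=\av b$, we have the identity
\begin{equation}\label{deficit}
\int_0^1\E|b-b_t(X_t)|^2\,dt=2\delta,
\end{equation}
on which Eldan, Lehec and Shenfeld \cite{els} base their stability results. In particular $\delta\ge0$.

\begin{prop}\label{gauss}
Let $L\ge1$, and assume that all eigenvalues of $\int G\,d\gamma$ are at most $e^{-3mL}d^{1-m}$. Then
$$m\le\alpha+C_mL^{-1/2}(1+\alpha+\delta+H),$$
where $C_m$ depends only on $m$.
\end{prop}

\begin{proof}
We follow the eigenvalues of the matrix
$$\sigma_t(z)=\frac{P_{1-t}G(z)}{P_{1-t}g(z)}=\av{nn^T}$$
by means of a convex function whose derivative has $m$ steps.

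\smallskip{\it Step 1. The convex function.} Take a smooth nondecreasing $\vartheta$, equal to $0$ on $(-\infty,-3L]$ and to $1$ on $[-L,\infty)$, with $\vartheta'\le1/L$. Define $\psi$ by $\psi=0$ on $(-\infty,0]$ and
$$\psi'(s)=\sum_{i=0}^{m-1}\vartheta\big(\log s+i\log(e^{3L}d)\big),\qquad s>0.$$
In the variable $\log s$, the $m$ intervals on which $\psi'$ may increase are separated by gaps of length $\log(e^Ld)$. Hence $0\le s\psi''(s)\le1/L$. Moreover,
\begin{equation}\label{psi}
\psi(s)=0\quad\hbox{for }s\le e^{-3mL}d^{1-m},\qquad\psi(s)\ge m(s-e^{-L})_+.
\end{equation}
Let $q(s,s')=(\psi'(s)-\psi'(s'))/(s-s')$, with $q(s,s)=\psi''(s)$. For $0<s'\le s$ we have
\begin{equation}\label{qall}
q(s,s')\le\frac1{Ls'},\qquad q(s,s')\le\frac{m+2}{s+s'},
\end{equation}
and also
\begin{equation}\label{qnear}
q(s,s')\le\frac{1+2/L}{s+s'}\quad\hbox{if }s\le e^Ld\,s',\qquad
q(s,s')\le\frac{m+2}{e^Ld\,s'}\quad\hbox{if }s>e^Ld\,s'.
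\end{equation}
The first bound comes from $s\psi''\le1/L$. For the others, put $x=\log(s/s')$ and note that $(s+s')/(s-s')=\coth(x/2)\le1+2/x$. The increment $\psi'(s)-\psi'(s')$ is always at most $\min\{m,x/L\}$, and it is at most $\min\{1,x/L\}$ if $s\le e^Ld\,s'$. This gives the second and third bounds, and the fourth follows from the second.

\smallskip{\it Step 2. The evolution.} We have $\partial_t\sigma_t+\frac12\Delta\sigma_t+b_t\cdot\nabla\sigma_t=0$. The process $\sigma_t(X_t)$ is a bounded martingale, which starts at $\int G\,d\gamma$ and converges to $G(X)/g(X)$ as $t\to1$.

For fixed $(t,z)$ choose an orthonormal basis of $\R^k$ in which $\av{n_in_j}=r_i\delta_{ij}$, and put $S_{ij}=\nabla(\sigma_t)_{ij}(z)\in\R^d$. If $r_i=0$, then $F_i$ vanishes almost everywhere, and we omit that index. At a diagonal matrix with entries $r_i$, the Hessian of $\tr\psi(\cdot)$ is the quadratic form $A\mapsto\sum_{i,j}q(r_i,r_j)A_{ij}^2$. It\^o's formula, the hypothesis and \eqref{psi} therefore give
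\begin{equation}\label{ito}
\E\sum_i\psi(s_i)=\int_0^1\E\,D_t(X_t)\,dt,\qquad D_t=\frac12\sum_{i,j}q(r_i,r_j)|S_{ij}|^2.
\end{equation}
Keeping only the indices $i\le e^{L/2}$, we obtain from \eqref{psi}
\begin{equation}\label{left}
\E\sum_i\psi(s_i)\ge m\big(1-2H/L-e^{-L/2}\big).
\end{equation}

\smallskip{\it Step 3. Two formulas for $S_{ij}$.} Put $\tilde b=b-\av b$ and $\xi=(X-\av X)/(1-t)$. The derivative in $z$ can be placed either on $FF^T$ or on the heat kernel. This gives
$$S_{ij}=A_{ij}+\av{\tilde b\,n_in_j}=\av{\xi\,n_in_j},\qquad\hbox{where }A_{ij}=\av{n_j\nabla n_i}+\av{n_i\nabla n_j}.$$
Bessel's inequality reads $\sum_j|\av{\phi\,n_j}|^2/r_j\le\av{|\phi|^2}$. We apply it to $\phi=\nabla n_i$, $\phi=\tilde bn_i$ and $\phi=\xi n_i$, and sum over $i$. Using also $|x+y|^2/(r_i+r_j)\le|x|^2/r_j+|y|^2/r_i$, we find
\begin{equation}\label{bessel}
\sum_{i,j}\frac{|A_{ij}|^2}{r_i+r_j}\le2\av{|\nabla n|^2},\qquad
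\sum_{i,j}\frac{|S_{ij}-A_{ij}|^2}{\min\{r_i,r_j\}}\le2\av{|\tilde b|^2},\qquad
\sum_{i,j}\frac{|S_{ij}|^2}{\min\{r_i,r_j\}}\le2\av{|\xi|^2}.
\end{equation}
(The first inequality is a form of the convexity of the quantum Fisher information of \cite{bc}.) The logarithmic gradient in $x$ of the density \eqref{post} is $\tilde b-\xi$. An integration by parts gives $\av{(\xi-\tilde b)\cdot\xi}=d/(1-t)$, and hence
\begin{equation}\label{xi}
\av{|\xi|^2}\le\frac{2d}{1-t}+\av{|\tilde b|^2}.
\end{equation}

\smallskip{\it Step 4. Conclusion.} For $t>1-1/L$ we use $|S_{ij}|^2\le2|A_{ij}|^2+2|S_{ij}-A_{ij}|^2$. By \eqref{qall} and \eqref{bessel},
$$D_t\le2(m+2)\av{|\nabla n|^2}+2L^{-1}\av{|\tilde b|^2}.$$
For $t\le1-1/L$ we divide the pairs $(r_i,r_j)$ according to the two cases of \eqref{qnear}. In the first case we use
$$|S_{ij}|^2\le(1+L^{-1/2})|A_{ij}|^2+(1+L^{1/2})|S_{ij}-A_{ij}|^2,$$
and treat the last term by the first bound in \eqref{qall}. In the second case we use the third inequality in \eqref{bessel}, together with \eqref{xi}. The result is
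$$D_t\le(1+L^{-1/2})(1+2/L)\av{|\nabla n|^2}+2L^{-1/2}\av{|\tilde b|^2}+(m+2)e^{-L}\big(2L+\av{|\tilde b|^2}\big).$$
Now $\E\av{|\nabla n|^2}=\alpha$ for every $t$, and $\int_0^1\E\av{|\tilde b|^2}\,dt=2\delta$ by \eqref{deficit}. The integral in \eqref{ito} is therefore at most $\alpha+C_mL^{-1/2}(1+\alpha+\delta)$. Comparison with \eqref{left} ends the proof.
\end{proof}

\section{Localization of the eigenfunctions}\label{sloc}

Isoperimetric inequalities in high dimension are known to be linked to the logarithmic Sobolev inequality, see \cite{beckner}. Used directly, this link only bounds the deficit of the eigenfunctions by $Cd^{1/3}$, which is too large for Proposition \ref{gauss}. We show here that this bound is still enough to locate a centre. In Section \ref{sproof} we obtain a bounded deficit by passing to polar coordinates about that centre.

Throughout this section $d$ is large, $\O$ is smooth and bounded, and
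\begin{equation}\label{norm}
\lambda_k(\O)=\frac d4,\qquad J_k(\O)\le K.
\end{equation}
Constants denoted by $C$ depend only on $K$. We let $B$ be the ball with $\lambda_1(B)=d/4$. Its radius is $R=\sqrt d\,(1+O(d^{-2/3}))$. By Remark \ref{facts} and the bound $\omega_d\le(2\pi e/d)^{d/2}$,
\begin{equation}\label{sizes}
T(\O)\le KT(B)\le\frac{4K|B|}d,\qquad\log|B|\le\frac d2\log(2\pi e)+Cd^{1/3}.
\end{equation}
Let $u_1,\dots,u_k$ be the first $k$ orthonormal eigenfunctions, extended by zero, and set
$$U=k^{-1/2}(u_1,\dots,u_k),\qquad v=|U|,\qquad d\rho=v^2\,dx.$$
Then $U$ is Lipschitz, $\rho$ is a probability measure, and $\int UU^T\,dx=k^{-1}{\rm Id}$. For Lipschitz $\chi$, testing the equation for $u_i$ with $\chi^2u_i$ gives
\begin{equation}\label{ims}
\int|\nabla(\chi U)|^2\,dx\le\frac d4\int\chi^2\,d\rho+\int|\nabla\chi|^2\,d\rho.
\end{equation}
The use of the map $U$ together with Gaussian projections is borrowed from the proofs of higher order Cheeger inequalities \cite{lot}, \cite{lrtv}.

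\begin{lemma}\label{cluster}
Let $\ell>0$, and let $c:\R^d\to\R^d$ be smooth with $\int|\nabla c|^2\,d\rho\le\ell^2$. Then there is $c_0\in\R^d$ such that $\rho(\{|c-c_0|\le C\ell\})\ge1/C$.
\end{lemma}

\begin{proof}
Consider the probability measure $d\tau=w_\O\,dx/T(\O)$, and put $\theta=e^{-4}/K$. Let $\chi$ be Lipschitz and $\omega=\O\cap\{\chi\ne0\}$. If $\tau(\omega)\le\theta$, then $T(\omega)\le\int_\omega w_\O\le e^{-4}T(B)$. The Kohler-Jobin inequality then gives $\lambda_1(\omega)\ge\frac d4e^{4/p}\ge\frac d4+1$. In view of \eqref{ims},
\begin{equation}\label{small}
\tau(\{\chi\ne0\})\le\theta\quad\Longrightarrow\quad\int\chi^2\,d\rho\le\int|\nabla\chi|^2\,d\rho.
\end{equation}

Let $Z$ be a standard Gaussian vector and $h=Z\cdot c/(\pi\ell)$. For $i\in\mathbb Z$ let $\chi_i=\cos(\frac\pi2(h-i))$ where $|h-i|<1$, and $\chi_i=0$ elsewhere. Then
$$\sum_i\chi_i^2=1,\qquad\E\sum_i\int|\nabla\chi_i|^2\,d\rho=\frac1{4\ell^2}\int|\nabla c|^2\,d\rho\le\frac14.$$
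At each point at most two of the $\chi_i$ are nonzero. Hence at most $2/\theta$ indices satisfy $\tau(\{\chi_i\ne0\})>\theta$. By \eqref{small}, the sum of $\int\chi_i^2\,d\rho$ over these indices has expectation at least $3/4$. The Cauchy-Schwarz inequality now gives
$$\frac\theta4\le\E\sum_i\Big(\int\chi_i^2\,d\rho\Big)^2\le\iint\mathbb P\big(|h(x)-h(x')|\le2\big)\,d\rho(x)\,d\rho(x').$$
The probability on the right is at most $2\pi\ell/|c(x)-c(x')|$. So the pairs with $|c(x)-c(x')|\le16\pi\ell/\theta$ have $\rho\otimes\rho$ measure at least $\theta/8$. By Fubini's theorem we may take $c_0=c(x')$ for a suitable $x'$.
\end{proof}

We write $r=|x|$, and we denote by $\nabla'$ the part of the gradient orthogonal to $x$.

\begin{lemma}\label{centre}
Let $0<\eps<1$. After a translation of $\O$, there is a Lipschitz map $V:\R^d\to\R^k$, vanishing outside $\O$, such that
$$\int|V|^2=1,\qquad\int VV^T\le\frac Ck\,{\rm Id},\qquad\int|\nabla V|^2\le\frac d4+\eps,\qquad\int\big|\nabla'|V|\big|^2\le C_\eps d^{1/3},$$
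and $r^2\le(d-2)(1+C_\eps d^{-1/3})$ on the support of $V$. Here $C_\eps$ depends only on $K$ and $\eps$.
\end{lemma}

\begin{proof}
We use \eqref{deficit} for the scalar function $F=(2\pi)^{d/4}e^{|x|^2/4}v$, with $\mu$ a Dirac mass. Then $X$ has law $\rho$ and $b=x+2\nabla v/v$. An integration by parts gives
$$\delta=2\int|\nabla v|^2-d-\frac d2\log(2\pi)-\int v^2\log v^2.$$
We have $\int|\nabla v|^2\le d/4$. By Jensen's inequality, Remark \ref{facts} i) and \eqref{sizes},
$$-\int v^2\log v^2\le2\log\int v\le\log(K|B|).$$
Using \eqref{sizes} again, we find $\delta\le Cd^{1/3}$.

By \eqref{deficit} there is $t\in(0,1/2)$ with $\E|b-b_t(X_t)|^2\le4\delta$. Let $Z$ be a standard Gaussian vector, and define
$$c(x)=\E\big[b_t(X_t)\,|\,X=x\big]=\E\,b_t\big(tx+\sqrt{t(1-t)}\,Z\big).$$
Since $\rho$ has compact support, $b_t$ grows at most linearly, and $c$ is smooth. Its derivatives are
$$\partial_ic(x)=\sqrt{t/(1-t)}\ \E\big[Z_i\,b_t\big(tx+\sqrt{t(1-t)}\,Z\big)\big].$$
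By Bessel's inequality, $|\nabla c(x)|^2\le\E[\,|b_t(X_t)-c(x)|^2\,|\,X=x]$. Therefore
\begin{equation}\label{field}
\int\big(|b-c|^2+|\nabla c|^2\big)\,d\rho\le\E|b-b_t(X_t)|^2\le Cd^{1/3}.
\end{equation}
We apply Lemma \ref{cluster} and move the origin to $c_0$. This replaces $b$ by $b-c_0$, and we replace $c$ by $c-c_0$. Then \eqref{field} still holds, and $\rho(\{|c|\le Cd^{1/6}\})\ge1/C$.

Let $\zeta(s)=\min\{1,(2-s)_+\}$, let $M$ be a large constant, and put
$$\chi_1=\zeta\big(|c|/(Md^{1/6})\big),\qquad v_1=\chi_1v.$$
Then $\int v_1^2\ge1/C$ and $\int|\nabla\chi_1|^2\,d\rho\le CM^{-2}$. Since $\nabla v_1+\frac x2v_1=\frac12\chi_1vb+v\nabla\chi_1$, estimate \eqref{field} also gives
$$\int\Big|\nabla v_1+\frac x2v_1\Big|^2\le CM^2d^{1/3}.$$
We expand the square and apply Hardy's inequality to the radial derivative. With $r_0=\sqrt{d-2}$, the left-hand side is at least
$$\int|\nabla'v_1|^2+\int\Big(\frac{(d-2)^2}{4r^2}+\frac{r^2}4-\frac d2\Big)v_1^2
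=\int|\nabla'v_1|^2+\int\Big(\frac14\Big(r-\frac{r_0^2}r\Big)^2-1\Big)v_1^2.$$
As $|r-r_0^2/r|\ge|r-r_0|$, it follows that
\begin{equation}\label{shell}
\int|\nabla'v_1|^2+\int(r-r_0)^2v_1^2\le CM^2d^{1/3}.
\end{equation}

Finally let $\chi=\chi_1\,\zeta\big(|r-r_0|/(M^2d^{1/6})\big)$. By \eqref{shell}, the second factor removes a mass of at most $CM^{-2}$. For $M$ large we thus have $\int\chi^2\,d\rho\ge1/C$ and $\int|\nabla\chi|^2\,d\rho\le CM^{-2}$, with $C$ independent of $M$. By \eqref{ims} and \eqref{shell}, the map $V=\chi U/\|\chi U\|_2$ has the stated properties once $M$ is large enough in terms of $K$ and $\eps$.
\end{proof}

The next lemma converts the bound on the torsional rigidity into a bound on the measure. It is in the spirit of the surgery results of \cite{bucur}, \cite{bm}, with constants that do not depend on $d$.

\begin{lemma}\label{cut}
Let $y\in H^1_0(\O)$ be nonnegative, with $\int y^2=1$ and $\int|\nabla y|^2\le\frac d4+1$. Put $s=(28\sqrt{d|B|})^{-1}$. Then
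$$|\{y>s\}|\le C|B|,\qquad\int(y-s)_+^2\ge1-\frac Cd.$$
\end{lemma}

\begin{proof}
Write
$$h=(y-s)_+,\qquad z=\min\{y,s\},\qquad Q=s\int h,\qquad A=\max\big\{1,|\{y>s\}|/|B|\big\},$$
so that $\int h^2+2Q+\int z^2=1$. Let $\beta=\sqrt{d/|B|}$. By Remark \ref{facts} i) and \eqref{sizes} we have $2\beta\int z\le\int|\nabla z|^2+4K$. Hence
\begin{equation}\label{up}
\int|\nabla h|^2\le\frac d4+1+4K-2\beta\int z.
\end{equation}

The symmetric decreasing rearrangement $h^*$ vanishes outside the ball of radius $a=A^{1/d}R$, and $a^2\ge d/2$. Let $\phi$ be the radial function that equals $2s$ on this ball and decreases linearly to zero at radius $a(1+1/d)$. Then
$$\int|\nabla\phi|^2\le4s^2\,\frac{d^2}{a^2}\,(e-1)A|B|\le\frac A{56},\qquad\int(h^*+\phi)^2\ge\int h^2+4Q=1+2Q-\int z^2.$$
The last quantity lies in $[0,2]$. The ball of radius $a(1+1/d)$ has first eigenvalue
$$\frac d4A^{-2/d}(1+1/d)^{-2}\ge\frac d4-\frac12(1+\log A).$$
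We use $h^*+\phi$ as a test function on this ball. The P\'olya-Szeg\H o inequality gives
\begin{equation}\label{down}
\int|\nabla h|^2+\frac A{56}\ge\frac d4\Big(1+2Q-\int z^2\Big)-1-\log A.
\end{equation}
By the choice of $s$, both $(A-1)/28$ and $28d\int z^2$ are at most $\beta\int z$. Combining \eqref{up} and \eqref{down}, we obtain
$$\frac d2\,Q+27d\int z^2+\frac A{56}\le4K+3+\log A.$$
This implies first $A\le C$, and then $2Q+\int z^2\le C/d$.
\end{proof}

\section{The ratio of the eigenvalues}\label{sproof}

\begin{proof}[Proof of Theorem \ref{gap}]
We exhaust $\O_d$ by smooth bounded open sets. One of these has first and $k$-th eigenvalues within a factor $1+d^{-2}$ of those of $\O_d$. After a scaling and an increase of $K$, we may therefore assume that $\O=\O_d$ is smooth, bounded, and satisfies \eqref{norm}. We must show that
\begin{equation}\label{goal}
\liminf_{d\to\infty}\Big(\frac d4-\lambda_1(\O)\Big)\ge m.
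\end{equation}
Fix $0<\eps<1$. In this proof constants may depend on $K$ and $\eps$.

\smallskip{\it Step 1. Truncation.} Take $V$ from Lemma \ref{centre}, and let $n=V/|V|$ where $V\ne0$. Since $|\nabla V|^2=|\nabla|V||^2+|V|^2|\nabla n|^2$ and $|V|\in H^1_0(\O)$, we have
\begin{equation}\label{ang}
\int|V|^2|\nabla n|^2\le\frac d4+\eps-\lambda_1(\O).
\end{equation}
Apply Lemma \ref{cut} to $y=|V|$, and put $W=hn/\|h\|_2$ with $h=(|V|-s)_+$. The map $W$ is Lipschitz, $\int|W|^2=1$, and $\|h\|_2^2\ge1-C/d$. Consequently
\begin{equation}\label{W}
\int|\nabla W|^2\le\frac d4+C,\quad|\{W\ne0\}|\le C|B|,\quad\int WW^T\le\frac Ck\,{\rm Id},\quad\int\big|\nabla'|W|\big|^2\le Cd^{1/3}.
\end{equation}

\smallskip{\it Step 2. Polar coordinates.} We use the notation of Section \ref{sheat} for
$$F(x,r)=W(rx/|x|),\qquad d\mu=d\,\omega_d\,r^{d-1}\,dr,$$
where $r$ ranges over an interval $(0,r_1)$ so large that $W$ is supported in $\{|x|<r_1\}$. Then $\int G\,d\gamma=\int WW^T$. Under $\gamma$ the variables $|x|$ and $x/|x|$ are independent, and $\int|x|^{-2}\,d\gamma=1/(d-2)$. The bound on the support in Lemma \ref{centre} therefore gives
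\begin{equation}\label{alpha}
\alpha=\frac1{d-2}\int r^2|W|^2|\nabla'n|^2\le(1+Cd^{-1/3})\int|V|^2|\nabla n|^2.
\end{equation}
In the same way, using the last inequality in \eqref{W},
\begin{equation}\label{fisher}
\frac14\E|b|^2=\frac1{d-2}\int r^2\big|\nabla'|W|\big|^2\le\int\big|\nabla'|W|\big|^2+C.
\end{equation}

\smallskip{\it Step 3. The quantities $\delta$ and $H$ are bounded.} Fix $x\ne0$ with $g(x)>0$, and consider the radially symmetric open set
$$E_x=\big\{z\in\R^d\setminus\{0\}\ :\ W(|z|x/|x|)\ne0\big\}.$$
Put $\kappa(x)=|E_x|/|B|$, and $\kappa=0$ where $g=0$. By \eqref{W} we have $\int\kappa\,d\gamma\le C$.

Let $\ell_1\le\ell_2\le\cdots$ be the Dirichlet eigenvalues of $E_x$ on radial functions. Sturm's oscillation theorem, applied on each component, shows that $E_x$ contains $i$ disjoint open sets with first eigenvalue at most $\ell_i$. One of them has measure at most $|E_x|/i$. The Faber-Krahn inequality gives
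$$\ell_i\ge\frac d4\Big(\frac i{\kappa(x)}\Big)^{2/d}\ge\frac d4+\frac12\log i-\frac12\log\kappa(x).$$
Since the origin has zero capacity, the components of $F(x,\cdot)$ define radial functions in $H^1_0(E_x)$. After a rotation of $\R^k$ they are orthogonal, with squared norms $g(x)s_1\ge\dots\ge g(x)s_k$. The variational principle for sums of eigenvalues and a summation by parts yield
$$\int|\partial_rF(x,r)|^2\,d\mu\ge g(x)\sum_is_i\ell_i\ge g(x)\Big(\frac d4+\frac12\sum_is_i\log i-\frac12\log\kappa(x)\Big).$$
By Jensen's inequality, $\int g\log\kappa\,d\gamma\le\int g\log g\,d\gamma+\log\int\kappa\,d\gamma$. Integrating in $x$, we get
$$\int|\partial_rW|^2\ge\frac d4+\frac H2-\frac12\int g\log g\,d\gamma-C.$$
Together with \eqref{W}, \eqref{fisher} and the definition \eqref{adh} of $\delta$, this gives
$$\frac d4+C\ge\int|\partial_rW|^2+\int\big|\nabla'|W|\big|^2\ge\frac d4+\frac{H+\delta}2-C.$$
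Thus $H+\delta\le C$.

\smallskip{\it Step 4. Conclusion.} Fix $L\ge1$. Since $k/d^{m-1}\to\infty$, the third inequality in \eqref{W} shows that Proposition \ref{gauss} applies for all large $d$. It gives
$$m\le\alpha+C_mL^{-1/2}(\alpha+C),$$
with $C$ independent of $d$ and $L$. Letting $d\to\infty$ and then $L\to\infty$, we obtain $\liminf\alpha\ge m$. By \eqref{alpha} and \eqref{ang},
$$\liminf_{d\to\infty}\Big(\frac d4-\lambda_1(\O)\Big)\ge m-\eps.$$
Since $\eps$ is arbitrary, \eqref{goal} follows.
\end{proof}

\end{document}
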